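# One extra input suffices: logarithmic Barron regularity for the Dirichlet problem on curved domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a half-space, a harmonic function with Barron boundary values can be approximated to accuracy $\varepsilon$ by a two-layer ReLU network of norm $\mathcal O(\log(1/\varepsilon))$. The same bound is established here for every smooth, uniformly convex domain, provided that a defining function of the domain is supplied as one additional input. The logarithm is optimal, and $n$ neurons achieve $H^1$ error $\mathcal O(n^{-1/2}\log n)$. On the unit ball the constants are polynomial in the dimension, whereas without the additional input inverse polynomial accuracy can require exponentially many neurons. We also show that on any smooth bounded domain, three-layer networks of path norm $\mathcal O(\log^2(1/\varepsilon))$ suffice.

## 1 Introduction

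Neural networks are routinely used to solve partial differential equations in dimensions where grids are impractical. One explanation starts from Barron (1993): a mixture of neurons with small total weight can be approximated at the rate $n^{-1/2}$ by sampling $n$ of them, whatever the dimension. To apply this to an equation, one needs a regularity theorem saying that the solution has small Barron norm whenever the data do. E and Wojtowytsch (2021) proposed developing such a theory. Results are available on the whole space (see also Chen et al., 2021), and on cubes for data with suitable sine or cosine expansions (Lu et al., 2021; Chen and Huang, 2025).

We focus on the Dirichlet problem for Laplace's equation on curved domains. Classical regularity theory begins by straightening the boundary, but Barron space is not preserved by nonlinear changes of variable. E and Wojtowytsch (2021, Section 3) showed that the harmonic extension of one ReLU neuron to the unit ball is not a Barron function when $d\ge3$. They asked whether rotational symmetry yields a three-layer representation, and suggested that more complicated domains would call for deeper networks. Wojtowytsch (2026) showed that harmonic extensions of Barron functions need not be Lipschitz, which excludes exact representations of finite path norm at any depth. He also found the appropriate substitute: on half-spaces and planar rectangles, accuracy $\varepsilon$ is attainable with Barron norm $\mathcal O(\log(1/\varepsilon))$. Vaishampayan and Wojtowytsch (2024) treat powers of the ReLU on half-spaces. To our knowledge, no such estimate was known for a curved boundary in dimension $d\geq3$. Grohs and Herrmann (2022) do obtain polynomial size bounds on convex domains, but their networks emulate a random walk, and their depth grows with the accuracy.

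Our main result (Theorem 4) is that the logarithmic estimate holds on every smooth, uniformly convex domain $\{\rho>0\}$ for *lifted* two-layer networks
$$x\mapsto\sum_{i=1}^n c_i\,\sigma\big(\langle v_i,x\rangle+v_i'\rho(x)-s_i\big),\qquad \sigma(t)=\max\{t,0\}.$$
The extra input does not depend on the boundary data or on the accuracy. On the ball it is $1-|x|^2$, and all constants are then polynomial in $d$. Without convexity, ordinary three-layer networks suffice at the cost of a second logarithm (Theorem 9). Both results give the Monte Carlo rate up to logarithms (Theorem 10). We also show that one logarithm is necessary, and that the extra input cannot be dropped (Propositions 12 and 13).

The proof writes the harmonic extension of a neuron as a series of smooth bumps, each evaluated at an affine function of $(x,\rho(x))$. Every dyadic scale then costs a bounded amount of Barron norm. The main difficulty is uniformity as the neuron's hyperplane becomes tangent to the boundary. The extra input resolves this too, because adding a multiple of $\rho$ to the neuron's argument cancels its gradient near the point of tangency without changing its boundary values.

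Level set functions have been used as additional inputs in numerical work on interface problems (Lai et al., 2022; Tseng et al., 2023), so the architecture itself is not new. Lee (2026) also passes to one more variable to construct ReLU representations, extending polynomials harmonically and then restricting to a hyperplane. Here the restriction is to the graph of $\rho$.

## 2 ReLU networks, Barron norms and the Dirichlet problem

### 2.1 Two-layer networks

**Definition 1 (Barron norm).** For $U:\mathbb R^m\to\mathbb R$, $\|U\|_{\mathcal B}$ is the infimum of $\int(|v|+|s|)\,|\nu|(\mathrm dv,\mathrm ds)$ over signed measures $\nu$ such that
$$U(y)=\int\sigma(\langle v,y\rangle-s)\,\nu(\mathrm dv,\mathrm ds),\qquad y\in\mathbb R^m.$$

By homogeneity, we may take $\nu$ to be supported on $\{|v|+|s|=1\}$. The norm dominates the Lipschitz constant. We call $1+\|A\|_{\rm op}+|a|$ the *size* of the affine map $y\mapsto Ay+a$. Directly from the definition,
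$$\|U(A\,\cdot+a)\|_{\mathcal B}\le(1+\|A\|_{\rm op}+|a|)\,\|U\|_{\mathcal B}.\tag{1}$$
The next lemma is a standard use of Radon inversion; see, e.g., Ongie et al. (2020).

**Lemma 2.** Let $E\subset\mathbb R^m$ be closed and convex with non-empty interior, and let $F\in C^{m+3}(E)$ vanish for $|y|>R$. Then $F$ agrees on $E$ with a function of Barron norm at most $C(m,R)\|F\|_{C^{m+3}(E)}$.

*Proof.* Since $E$ is convex, the Taylor remainders of $F$ are controlled by its norm. Whitney's theorem (Stein, 1970, Chapter VI) therefore gives a $C^{m+2}$ extension, with a constant independent of $E$. Multiply it by a cutoff equal to $1$ for $|y|\le R$. If $m$ is even, also multiply by a cutoff in a dummy variable, which is set to $0$ afterwards.

We may thus assume that $m$ is odd and $F\in C_c^{m+1}(\mathbb R^m)$. Radon inversion gives $F(y)=c_m\int_{S^{m-1}}\varphi_v(\langle v,y\rangle)\,\mathrm dv$, where $\varphi_v(s)=\partial_s^{m-1}\int_{\langle v,y\rangle=s}F$. Each $\varphi_v$ is $C^2$ and supported in a fixed interval, so $\varphi_v(t)=\int\varphi_v''(s)\sigma(t-s)\,\mathrm ds$. ∎

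### 2.2 Domains and lifts

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with $C^\infty$ boundary and outer unit normal $\mathbf n$. It is *uniformly convex* if it is convex and all principal curvatures of $\partial\Omega$ are positive. We write $\mathcal Hg$ for the harmonic function in $\Omega$ that equals $g$ on $\partial\Omega$. Unless stated otherwise, $c$ and $C$ are positive constants that may depend on the domain and its defining function, but not on the data or the accuracy.

**Definition 3 (Lift).** A *defining function* is a $\rho\in C^\infty(\mathbb R^d)$ with $\Omega=\{\rho>0\}$ and $\nabla\rho\ne0$ on $\{\rho=0\}$. The associated *lift* is $\iota(x)=(x,\rho(x))\in\mathbb R^{d+1}$.

We use the local Schauder estimates in the following form (Gilbarg and Trudinger, 2001, Chapter 6). Suppose that $\Delta v+\langle\gamma,\nabla v\rangle=f$ in the intersection of a smooth domain with a ball, that $v$ is continuous up to the boundary, and that $v=\varphi$ on the part of the domain's boundary inside the ball. Then for $M\ge2$, within the concentric ball of half the radius,
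$$\|v\|_{C^M}\le C\big(\sup|v|+\|f\|_{C^M}+\|\varphi\|_{C^{M+1}}\big).$$
Here $C$ depends only on $M$, the dimension, the radius, $\|\gamma\|_{C^M}$ and $C^{M+1}$ bounds for the boundary.

## 3 Lifted representations on uniformly convex domains

### 3.1 The regularity theorem

The main result of this section is Theorem 4. We deduce it from two decompositions, Propositions 7 and 8, which are proved afterwards.

**Theorem 4.** Let $\Omega$ be uniformly convex with defining function $\rho$. There is a constant $C$ such that for every $g$ with $\|g\|_{\mathcal B}\le1$ and every $\varepsilon\in(0,1/2]$, some $U:\mathbb R^{d+1}\to\mathbb R$ satisfies
$$\sup_\Omega|\mathcal Hg-U\circ\iota|\le\varepsilon,\qquad\|U\|_{\mathcal B}\le C\log(1/\varepsilon).$$
If $\Omega$ is the unit ball and $\rho(x)=1-|x|^2$, one may take $C=d^{\kappa}$ for an absolute constant $\kappa$.

*Proof.* The neurons with $|v|+|s|=1$ form a compact subset of $C(\overline\Omega)$. Hence $g$ is a uniform limit on $\overline\Omega$ of finite combinations of them with absolute coefficient sum at most $2$. By the maximum principle, it is enough to treat one such neuron, with uniform constants.

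A neuron whose argument has one sign on $\Omega$ is affine there, and is its own harmonic extension. Any other neuron is $|v|\sigma(t)$, where $t(x)=\langle w,x\rangle-b$, $|w|=1$ and $|b|\le\max_{\overline\Omega}|x|$. Since $\sigma(t)=t+\sigma(-t)$, we may assume that
$$0<\max_{\overline\Omega}t\le\max_{\overline\Omega}(-t).\tag{2}$$
Let $p\in\partial\Omega$ maximize $t$, and set
$$u=\mathcal H\sigma(t),\qquad \ell=t(p)^{1/2},\qquad\ell_k=2^k\ell,\qquad\hat t=t+\frac{\rho}{|\nabla\rho(p)|}.\tag{3}$$
Proposition 7, with $M=d+5$, gives on $\overline\Omega$ the identity
$$u(x)=\ell^2\sum_{j\ge0}2^{-j}F\Big(\frac{x-p}{\ell},\frac{2^j\hat t(x)}{\ell^2},\frac{2^j\rho(x)}{\ell}\Big)+\ell^2\sum_{k\geq0:\ \ell_k\le C}F_k\Big(\frac{x-p}{\ell_k}\Big).\tag{4}$$
By Lemma 2, we may replace $F$ and the $F_k$ by functions of Barron norm at most $C$.

The argument of the $j$th term in the first sum is an affine function of $\iota(x)$ of size at most $C2^j/\ell^2$. By (1), that term has Barron norm at most $C$ as a function of $\iota(x)$. In the second sum, the $k$th affine map has size at most $C/\ell_k^2$, so the $k$th term has norm at most $C4^{-k}$. Keeping only $j<J$ gives norm $C(J+1)$ and uniform error $C2^{-J}$. Taking $J=\lceil\log_2(C/\varepsilon)\rceil$ proves the first claim.

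For the ball we may assume $d\ge3$, and use Proposition 8 with $M=7$. It replaces $(x-p)/\ell_k$ in (4) by
$$Y_k(x)=\Big(\frac{\langle w,x-p\rangle}{\ell_k},\frac{|x-p|^2}{\ell_k^2}\Big)\in\mathbb R^2.$$
Here $p=w$ and $|x-p|^2=2-2\langle w,x\rangle-\rho(x)$. So $Y_k$ is an affine function of $\iota(x)$, and the size bounds above hold with absolute constants. Lemma 2 is now applied in dimension at most $4$, to functions whose norms are polynomial in $d$. The second claim follows. ∎

**Remark 5.** Theorem 4 also covers $-\Delta u=f$, $u|_{\partial\Omega}=g$, for Barron $f$ and $g$. If $\Omega\subset\{|x|\le R\}$, then on $\Omega$ we can write $f=\int\sigma(\langle w,\cdot\rangle-b)\,\mathrm d\nu$ with $|w|=1$, $|b|\le R+1$ and total variation at most $C(R)\|f\|_{\mathcal B}$. The function
$$u_0(x)=-\iint_0^{2R+1}s\,\sigma(\langle w,x\rangle-b-s)\,\mathrm ds\,\mathrm d\nu$$
has Barron norm at most $C(R)\|f\|_{\mathcal B}$ and satisfies $-\Delta u_0=f$ in $\Omega$. The solution is $u_0+\mathcal H(g-u_0)$.

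### 3.2 Expansion at an edge

We first describe a solution near a point where the kink of the data crosses the boundary transversally. The construction is a progressing wave expansion (see, e.g., Ludwig, 1960) with a complex phase. The drift term is needed only for the ball.

We write $|a\wedge b|^2=|a|^2|b|^2-\langle a,b\rangle^2$, and $B_r$ for the ball of radius $r$ about $0$. Logarithms are taken with argument in $[0,\pi]$.

**Lemma 6.** Given $m,M\ge2$ and $\Lambda\ge1$, there are $N,r,C>0$ with the following property. Let $\tau,\eta$ be smooth real functions on $B_{1/2}\subset\mathbb R^m$ with
$$\tau(0)=\eta(0)=0,\qquad\|\tau\|_{C^N},\|\eta\|_{C^N}\le\Lambda,\qquad|\nabla\tau(0)\wedge\nabla\eta(0)|\ge1/\Lambda.$$
Let $\gamma$ be a smooth real vector field, $P=\Delta+\langle\gamma,\nabla\rangle$ and $G=2+\|\gamma\|_{C^N}$. Suppose that $v$ is continuous on $\{\eta\ge0\}$, that $|v|\le1$, that $Pv=0$ on $\{\eta>0\}$, and that $v=\sigma(\tau)$ on $\{\eta=0\}$. Then on $B_r\cap\{\eta\ge0\}$,
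$$v=R-\frac1\pi\operatorname{Im}(Az\log z),\qquad z=\tau+\lambda\eta,$$
where $\lambda$ and $A$ are complex-valued, $A=1$ on $\{\eta=0\}$, and
$$\operatorname{Im}\lambda\ge1/C,\qquad\|\lambda\|_{C^M}\le C,\qquad\|A\|_{C^M}+\|R\|_{C^M}\le G^C.$$

*Proof.* We work on a small ball where $\beta=i|\nabla\tau\wedge\nabla\eta|$ has modulus at least $1/(2\Lambda)$. A dot denotes the complex bilinear product, and $O(\eta^j)$ denotes $\eta^j$ times a smooth function. Let $J=M+2$.

*The phase.* Start with $z=\tau+\lambda_0\eta$, where $\lambda_0=(\beta-\nabla\tau\cdot\nabla\eta)/|\nabla\eta|^2$. The vector $\nabla\tau+\lambda_0\nabla\eta$ has zero product with itself, so
$$\nabla z\cdot\nabla z=O(\eta),\qquad\nabla z\cdot\nabla\eta=\beta+O(\eta).$$
For $j\ge1$, adding $\mu\eta^{j+1}$ to $z$ preserves the second relation and changes $\nabla z\cdot\nabla z$ by $2(j+1)\beta\mu\eta^j+O(\eta^{j+1})$. If $\nabla z\cdot\nabla z=e\eta^j$, the choice $\mu=-e/(2(j+1)\beta)$ therefore raises the order of vanishing by one. After finitely many steps,
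$$z=\tau+\lambda\eta,\qquad\lambda=\lambda_0+O(\eta),\qquad\nabla z\cdot\nabla z=O(\eta^J).$$
Choose $r$ so that $\operatorname{Im}\lambda\ge1/C$ on $B_{2r}$. Neither $\lambda$ nor $r$ depends on $\gamma$.

*The amplitude.* Let $\mathcal Ta=2\nabla z\cdot\nabla a+aPz$. For $j\ge0$,
$$\mathcal T(\mu\eta^{j+1})=2(j+1)\beta\mu\eta^j+O(\eta^{j+1}).$$
The same iteration thus solves $\mathcal Ta=f+O(\eta^J)$ for any smooth $f$, with any constant value of $a$ on $\{\eta=0\}$. Choose $a_1,\dots,a_J$ successively so that
$$\mathcal Ta_1=O(\eta^J),\qquad k\,\mathcal Ta_k=-Pa_{k-1}+O(\eta^J)\quad(k\ge2),$$
with $a_1=1$ and $a_2=\dots=a_J=0$ on $\{\eta=0\}$. Put $A=\sum_{k=1}^Ja_kz^{k-1}$. Since
$$P(az^k)=z^kPa+kz^{k-1}\mathcal Ta+k(k-1)az^{k-2}\,\nabla z\cdot\nabla z,$$
we obtain $P(Az)=z^JPa_J+O(\eta^J)$.

The construction involves finitely many differentiations, divides only by $\beta$ and $|\nabla\eta|^2$, and is polynomial in $\gamma$ and its derivatives. For large enough $N$, all the smooth factors above therefore have $C^{M+2}$ norm at most $G^C$.

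*The remainder.* The product rule gives
$$P(Az\log z)=P(Az)\log z+A\,\frac{\nabla z\cdot\nabla z}{z}+\mathcal TA.$$
On $B_{2r}\cap\{\eta\ge0\}$ we have $|z|\ge\eta/C$. Hence the derivatives of order at most $M$ of $z^J\log z$, $\eta^J\log z$ and $\eta^J/z$ are bounded by $C|z|$, and the right side has $C^M$ norm at most $G^C$.

Define $R=v+\pi^{-1}\operatorname{Im}(Az\log z)$. It is continuous, and $\sup|R|+\|PR\|_{C^M}\le G^C$. On $\{\eta=0\}$ it equals $\sigma(\tau)+\tau\mathbf 1_{\tau<0}=\tau$, which is smooth. Apply the Schauder estimates on balls of radius $r/G$, rescaled to unit size so that the drift has bounded norm. This gives $\|R\|_{C^M}\le G^C$ on $B_r\cap\{\eta\ge0\}$. ∎

### 3.3 Multiscale decomposition for one neuron

**Proposition 7.** Let $\Omega$ be uniformly convex and $M\ge2$. There is a constant $C$ such that the following holds for every $t=\langle w,\cdot\rangle-b$ with $|w|=1$ satisfying (2). With the notation (3) and $\Omega_k=(\overline\Omega-p)/\ell_k$, identity (4) holds for some
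$$F\in C^M(\Omega_0\times\mathbb R\times[0,\infty)),\qquad F_k\in C^M(\Omega_k),$$
which have norms at most $C$ and vanish outside $B_C$.

*Proof.* Let $\Gamma=\partial\Omega\cap\{t=0\}$. The maximum principle gives $0\le u\le\ell^2$, and $\ell^2\le\operatorname{diam}\Omega$.

*Geometry.* Uniform convexity gives
$$c|x-x'|^2\le\langle\mathbf n(x'),x'-x\rangle\le C|x-x'|^2,\qquad x,x'\in\partial\Omega.\tag{5}$$
Adding the lower bound to its version with $x$ and $x'$ exchanged shows that $|\mathbf n(x)-\mathbf n(x')|\ge c|x-x'|$. As $\mathbf n(p)=w$, (5) also shows that the cap $\partial\Omega\cap\{t\ge0\}$ lies within distance $C\ell$ of $p$.

By (2) and (5), each $x\in\Gamma$ is at distance at least $c\ell$ from both $p$ and the minimizer of $t$. Hence $|\mathbf n(x)\pm w|\ge c\ell$. One of these two lengths is at least $\sqrt2$, so
$$|w\wedge\mathbf n(x)|=\tfrac12|\mathbf n(x)-w|\,|\mathbf n(x)+w|\ge c\ell,\qquad x\in\Gamma.\tag{6}$$

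*Rescaling.* Set $X=(x-p)/\ell$, and regard
$$\tau=\hat t/\ell^2,\qquad\eta=\rho/\ell,\qquad v=u/\ell^2$$
as functions of $X$. We have $\hat t(p)=\ell^2$, $\nabla\hat t(p)=0$ and $\rho(p)=0$. By Taylor's theorem, $\tau$, $\eta$ and each of their derivatives are bounded on bounded sets, uniformly in $t$.

On $\{\eta=0\}$ we have $v=\sigma(\tau)$. By (6), $|\nabla_X\tau\wedge\nabla_X\eta|=|w\wedge\nabla\rho|/\ell\ge c$ on the rescaled edge $(\Gamma-p)/\ell$. Lemma 6, with $\gamma=0$, therefore applies at every point of this edge with uniform constants.

The rescaled edge lies in $B_C$. We can thus choose a bounded number of cutoffs $\psi_i(X)$ with bounded derivatives, each supported in a ball on which the lemma holds, whose sum $\Psi$ equals $1$ within distance $c$ of the edge.

*Near the edge.* Fix $i$, and let $z,\lambda,A,R$ be given by the lemma. Take a smooth $\chi$ on $\mathbb R^2$ that equals $1$ on $B_1$ and $0$ outside $B_2$. For $\theta>0$ define
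$$E_\theta=\chi(\tau/\theta,\eta/\theta)\,z\log(z/\theta).$$
Then $|E_\theta|\le C\theta$. The function $z\log z-E_1$ has bounded $C^M$ norm, since $|z|\ge c|(\tau,\eta)|$. Moreover $E_\theta-E_{\theta/2}=\theta\,\Phi(\lambda,\tau/\theta,\eta/\theta)$, where, with $Z=T+\lambda S$,
$$\Phi(\lambda,T,S)=Z\big[\{\chi(T,S)-\chi(2T,2S)\}\log Z-\chi(2T,2S)\log2\big].$$
This is smooth on $\{\operatorname{Im}\lambda>0,\ S\ge0\}$: there $Z$ vanishes only at $T=S=0$, and the coefficient of $\log Z$ vanishes nearby. Also $\Phi=0$ for $|(T,S)|\ge2$.

Telescoping over $\theta=2^{-j}$, multiplying by $\psi_i$ and summing over $i$ gives
$$\Psi v=F_*(X)+\sum_{j\ge0}2^{-j}F(X,2^j\tau,2^j\eta),$$
where
$$F(X,T,S)=-\frac1\pi\sum_i\psi_i(X)\operatorname{Im}\{A_i(X)\Phi(\lambda_i(X),T,S)\}.$$
Both $F$ and $F_*$ have bounded $C^M$ norm and bounded support.

*Away from the edge.* Let $\delta(x)=\operatorname{dist}(x,\Gamma)$. We claim that for $x\in\overline\Omega$ with $\delta(x)\ge c\ell$,
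$$|\partial^\alpha u(x)|\le C\ell^2\delta(x)^{-|\alpha|},\qquad|\alpha|\le M.\tag{7}$$
The ball of radius $\delta(x)/2$ about $x$ misses $\Gamma$, so within it the boundary values of $u$ are locally either $0$ or $\hat t$. The second case occurs only on the cap, and forces $\delta(x)\le C\ell$. After rescaling the ball to unit size, both $u$ and the derivatives of its boundary values are therefore bounded by $C\ell^2$. The Schauder estimates give (7).

Split $(1-\Psi)u$ by a smooth dyadic partition of unity. Its zeroth member is supported in $\{|X|\le C\}$ and equals $1$ on a ball twice as large as one containing the rescaled cap. Its $k$th member is supported where $|X|$ is comparable to $2^k$. On the support of the $k$th piece we have $\delta(x)\ge c\ell_k$. By (7), that piece is $\ell^2F_k((x-p)/\ell_k)$ with $F_k$ as claimed, and it vanishes if $\ell_k>C$. Adding $F_*$ to $F_0$ completes the proof. ∎

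### 3.4 The unit ball

**Proposition 8.** Let $\Omega$ be the unit ball, $d\ge3$ and $\rho=1-|x|^2$. Then Proposition 7 holds with $(x-p)/\ell_k$ replaced by $Y_k(x)$ for every $k\ge0$, and $\Omega_k$ replaced by the convex set $Y_k(\overline\Omega)\subset\mathbb R^2$. The norms of $F$ and $F_k$ are at most $d^C$, and all constants $C$ depend only on $M$.

*Proof.* Rotate so that $w=p=e_1$. Then $\ell^2=1-b\le1$ and $\hat t=\ell^2-|x-p|^2/2$.

We first prove (7) with $C$ replaced by $Cd^{2M}$. Let $r=\delta(x)/(8d)$. If $x$ is at distance at least $r/2$ from the sphere, then $u$ is harmonic and bounded by $\ell^2$ on $x+B_{r/2}$. Otherwise, let $x_0$ be the nearest point of the sphere. On the part of the sphere in $x_0+B_r$, either $u=0$ or $u=t$.

In the first case put $H=0$. In the second case $\delta(x)\le C\ell$, and we put
$$H(y)=t(y)+\frac{|y|^{2-d}-1}{d-2}=\hat t(y)+\mathcal O(d\rho(y)^2).$$
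The expansion is valid because $|\rho|\le3r\le1/d$ on $x_0+B_r$. In both cases $H$ is harmonic and $\mathcal O(\ell^2)$ on this ball, and $u-H$ vanishes on the sphere.

The Kelvin reflection $-|y|^{2-d}(u-H)(y/|y|^2)$ extends $u-H$ harmonically to $x_0+B_r$ without increasing its supremum norm. Thus $u$ always has a harmonic extension to $x+B_{r/2}$ bounded by $C\ell^2$. The interior estimate of Gilbarg and Trudinger (2001, Theorem 2.10) now gives $|\partial^\alpha u(x)|\le C\ell^2(2d|\alpha|/r)^{|\alpha|}$, as required.

By symmetry, $u$ is determined by its restriction to the unit disc in the $(x_1,x_2)$-plane. This restriction is even in $x_2$ and satisfies
$$\partial_1^2u+\partial_2^2u+\frac{d-2}{x_2}\,\partial_2u=0,\qquad x_2\ne0.$$
The edge consists of two points, with $x_2^2=1-b^2\ge\ell^2$. In the variable $X$ the drift is $(0,(d-2)/X_2)$. It has $C^N$ norm at most $Cd$ within distance $1/2$ of either edge point.

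We can therefore repeat the proof of Proposition 7 on the disc, using Lemma 6 with $m=2$ and this drift, and the version of (7) just proved. This gives (4) on the disc, with norms at most $d^C$. The supports remain bounded independently of $d$, because the radius in Lemma 6 does not depend on the drift. Averaging over $X_2\mapsto-X_2$, we may assume that $F$ and the $F_k$ are even in $X_2$.

For a function $f$ that is even in $X_2$,
$$\frac{\partial f}{\partial(X_2^2)}=\frac{\partial_2f}{2X_2}=\frac12\int_0^1\partial_2^2f(X_1,\theta X_2)\,\mathrm d\theta,$$
and the right side is again even. Iterating, a $C^{2M}$ bound in $(X_1,X_2)$ gives a $C^M$ bound in $(X_1,X_2^2)$, and hence in $(X_1,|X|^2)$ on bounded sets. Running the construction with $2M$ in place of $M$ gives the result. Finally,
$$Y_k(\overline\Omega)=\{(y_1,y_2):y_1^2\le y_2\le-2y_1/\ell_k\}$$
is convex. ∎

## 4 General smooth domains and three-layer networks

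Without convexity, a hyperplane can touch the boundary in a highly degenerate way, and (6) fails. A second hidden layer allows an argument that does not use transversality.

A three-layer network is a finite sum $f=\sum_ic_i\sigma(h_i)$ with $h_i=\sum_jc_{ij}\sigma(\langle v_{ij},\cdot\rangle-s_{ij})$. Its *path norm* is $\sum_{i,j}|c_i||c_{ij}|(|v_{ij}|+|s_{ij}|)$, the quantity underlying the tree-like spaces of E and Wojtowytsch (2020).

**Theorem 9.** Let $\Omega$ be any smooth bounded domain. For $\|g\|_{\mathcal B}\le1$ and $\varepsilon\in(0,1/2]$, there is a three-layer network $f$ with $\sup_\Omega|\mathcal Hg-f|\le\varepsilon$ and path norm at most $C\log^2(1/\varepsilon)$.

*Proof.* Write $[f]$ for the infimum of the numbers $L$ such that $f$ is a uniform limit on $\overline\Omega$ of networks of path norm at most $L$. The sublevel sets of $[\cdot]$ are closed and convex, so the triangle inequality holds for integrals as well as sums. By Lemma 2, any $h\in C^{d+3}(\overline\Omega)$ extends to a function of Barron norm at most $C\|h\|_{C^{d+3}}$. Applying this to the argument of each neuron of $U$, we obtain
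$$[U\circ\Theta]\le C\|U\|_{\mathcal B}\,(1+\|\Theta\|_{C^{d+3}}),\qquad\Theta:\overline\Omega\to\mathbb R^{m},\quad m\le d+2.\tag{8}$$
We will also use, for $a_0\ge\sup|a|$, the identities
$$a\,\sigma(h)=\sigma((a+a_0)h)-\sigma(a_0h),\qquad h=\sigma(h)-\sigma(-h).\tag{9}$$

*Layer potentials.* Let
$$D\mu(x)=\frac{2}{|S^{d-1}|}\int_{\partial\Omega}\frac{\langle\xi-x,\mathbf n(\xi)\rangle}{|\xi-x|^d}\,\mu(\xi)\,\mathrm d\xi,\qquad x\in\Omega,$$
and let $K\mu$ be the same integral for $x\in\partial\Omega$. We use three classical facts (Folland, 1995, Chapter 3; Taylor, 2011, Chapter 7, Section 11). The operator $K$ is bounded on $C(\partial\Omega)$. It is bounded from $H^s(\partial\Omega)$ to $H^{s+1}(\partial\Omega)$ for every $s$. For continuous $\mu$, we have $D\mu=\mathcal H(\mu+K\mu)$. It follows that
$$\mathcal Hg=D\mu+\mathcal H\big((-K)^jg\big),\qquad\mu=\sum_{i=0}^{j-1}(-K)^ig.$$
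Fix $j$ large. By Sobolev embedding and the Schauder estimates, the last term of the first identity is bounded in $C^{d+3}(\overline\Omega)$, and so has $[\cdot]\le C$. It remains to treat $D\mu$.

*Local coordinates.* Let $\mathcal C\subset C(\partial\Omega)$ be the closed convex hull of the functions $\pm\sigma(h)$ with $\|h\|_{C^{d+6}(\partial\Omega)}\le1$. Cover $\partial\Omega$ by finitely many boxes of diameter at most $1$. In each box, after a rotation, we write $x=(y,\phi(y)+s)$ with $\phi\in C_c^\infty(\mathbb R^{d-1})$, so that $\Omega$ corresponds to $s>0$.

A non-negative partition of unity can be absorbed into $h$. It therefore suffices to consider $h$ supported in a fixed compact part of one box, and we regard $h$ as a function of $y$. Let $\omega$ be a smooth cutoff supported in the box and equal to $1$ near that compact set. Then $(1-\omega)D\sigma(h)$ and $(1-\omega)K\sigma(h)$ are smooth, with uniform bounds.

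For $z\in\mathbb R^{d-1}$ with $0<r=|z|\le1$, set
$$q_1=\frac{\phi(y+z)-\phi(y)}{r},\qquad q_2=\frac{\langle z,\nabla\phi(y+z)\rangle-\phi(y+z)+\phi(y)}{r^2}.$$
These functions and their $y$-derivatives are bounded uniformly in $z$. Substituting $\xi=(y+z,\phi(y+z))$ gives
$$\omega(x)D(\omega\mu')(x)=\int_{|z|\le1}r^{1-d}\,k_z(x,s/r)\,\mu'(y+z)\,\mathrm dz\tag{10}$$
for any continuous density $\mu'$, where
$$k_z(x,S)=\frac{2\,\omega(x)\omega(\xi)}{|S^{d-1}|}\cdot\frac{S+rq_2}{\{1+(S-q_1)^2\}^{d/2}},\qquad S\in\mathbb R.$$
The same formula with $s=0$ holds for $K$.

The function $k_z(\cdot,0)$ has $C^{d+6}$ norm at most $Cr$, and $r^{2-d}$ is integrable over $|z|\le1$. Since $\omega\sigma(h)=\sigma(h)$, (9) and (10) show that $K\mathcal C\subset C\mathcal C$. As $g\in C\mathcal C$, we have $\mu\in C\mathcal C$. Because $D$ is bounded in the uniform norm, it is enough to approximate $\omega D\sigma(h)$.

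*Separation of scales.* By (10),
$$\omega D\sigma(h)=\omega\,(D\omega)\,\sigma(h(y))+\int_{|z|\le1}r^{1-d}k_z(x,s/r)\{\sigma(h(y+z))-\sigma(h(y))\}\,\mathrm dz.$$
The function $D\omega$ is smooth on $\overline\Omega$, so the first term has $[\cdot]\le C$ by (9). The expression in braces is $\mathcal O(r)$, so the region $r\le\varepsilon$ contributes at most $C\varepsilon$ in absolute value. We discard it.

Let $\sigma_1$ be smooth and equal to $\sigma$ outside $[-1,1]$, and let $\sigma_\theta=\theta\sigma_1(\cdot/\theta)$. Then $\sigma_{\theta/2}-\sigma_\theta=\theta V(\cdot/\theta)$ for a fixed $V\in C_c^\infty(\mathbb R)$. Put $J=\lceil2\log_2(1/\varepsilon)\rceil$. In the remaining integral we replace $\sigma$ by
$$\sigma_{2^{-J}}=\sigma_1+\sum_{\theta\in\{1,1/2,\dots,2^{1-J}\}}\theta V(\cdot/\theta),$$
which causes an error of at most $C\varepsilon^2\log(1/\varepsilon)$. We claim that for each $z$ and $\theta$,
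$$\Big[k_z(x,s/r)\,\theta\big\{V(h(y+z)/\theta)-V(h(y)/\theta)\big\}\Big]\le C.\tag{11}$$

We have $|\partial_x^\alpha\partial_S^lk_z|\le C_{\alpha,l}(1+|S|)^{-1-l}$. A dyadic partition in $|S|$ therefore gives $k_z(x,S)=\sum_{i\ge0}2^{-i}k_{z,i}(x,2^{-i}S)$, where the $k_{z,i}$ have uniformly bounded supports and derivatives. It suffices to prove (11) with $k_{z,i}(x,2^{-i}s/r)$ in place of $k_z(x,s/r)$.

If $\theta\le r$, each of the two terms is $\theta$ times a uniformly smooth bump on $\mathbb R^{d+2}$, composed with a map of $C^{d+3}$ norm at most $C/\theta$. Lemma 2 and (8) give the bound.

If $\theta>r$, write $h(y+z)=h(y)+rq_3(y)$, where $\|q_3\|_{C^{d+5}}\le C$. With $T=h(y)/\theta$,
$$\theta\{V(T+rq_3/\theta)-V(T)\}=r\,q_3\int_0^1V'(T+arq_3/\theta)\,\mathrm da.$$
The expression in (11) is then $r$ times a bump in $(x,S,T)$ with bounded support and $C^{d+5}$ norm, composed with a map of $C^{d+3}$ norm at most $C/r$. This proves (11).

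The $\sigma_1$ term is handled in the same way, since $\sigma_1(h(y+z))-\sigma_1(h(y))$ is $r$ times a function bounded in $C^{d+5}$. Summing over the scales and integrating over $z$, the approximant has
$$[\cdot]\le C(J+1)\int_{\varepsilon\le|z|\le1}|z|^{1-d}\,\mathrm dz\le C\log^2(1/\varepsilon)$$
and uniform error $C\varepsilon$. We conclude by rescaling $\varepsilon$ and using the definition of $[\cdot]$. ∎

## 5 Quantitative error bounds

We now pass to networks of finite width, and to the $H^1$ norm relevant to variational solvers. The $L^2$ and $H^1$ norms are taken with respect to the uniform probability measure on $\Omega$.

**Theorem 10.** Let $\|g\|_{\mathcal B}\le1$ and $n\ge2$.

1. If $\Omega$ is uniformly convex, there is a lifted two-layer network $f_n$ with $n$ neurons such that
$$\|\mathcal Hg-f_n\|_{H^1}\le C\,\frac{\log n}{\sqrt n}.$$
On the unit ball with $\rho=1-|x|^2$, $C$ is at most an absolute power of $d$.

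2. On any smooth domain, the network in Theorem 9 can be chosen to have $H^1$ error at most $\varepsilon$ as well. There is also a three-layer network with hidden widths $n^2$ and $n$ whose $L^2$ error is at most $Cn^{-1/2}\log^2n$.

*Proof.* Let $u_j=U_j\circ\iota$ be given by Theorem 4 with $\varepsilon=2^{-j}$. For smooth $h$, convexity of $\sigma$ gives $\Delta\sigma(h)\ge-|\Delta h|$ as distributions. Splitting the representing measures into positive and negative parts, we see that Lemma 11 below applies to $u_{j+1}-u_j$ with $\Lambda=Cj$. Hence $\|u_{j+1}-u_j\|_{H^1}^2\le Cj2^{-j}$. Summing over $j$ gives
$$\|\mathcal Hg-u_j\|_{H^1}\le Cj2^{-j/2}.\tag{12}$$

Take $j=\lceil\log_2n\rceil$. Lifted neurons with $|v|+|s|=1$ are bounded in $H^1$. So $u_j$ is the mean of a random multiple of a lifted neuron whose $H^1$ norm is at most $Cj$. The average of $n$ independent copies has mean squared error at most $C^2j^2/n$, as in Barron (1993), and some realization does at least as well. On the ball $|\nabla\rho|\le2$, $|\Delta\rho|=2d$ and $|\partial\Omega|/|\Omega|=d$, so every constant is polynomial in $d$.

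For Part 2, split each inner network as $h=h_+-h_-$ according to the signs of its coefficients. Then $\sigma(h)=\max\{h_+,h_-\}-h_-$. A three-layer network is thus a difference of convex functions whose Lipschitz constants are at most twice its path norm. Lemma 11 with $\Lambda=Cj^2$ again gives (12), and we take $j$ proportional to $\log(1/\varepsilon)$.

For the last claim, apply Theorem 9 with $\varepsilon=1/n$. Sample $n$ outer neurons, then $n$ inner neurons for each of them, and use that $\sigma$ is $1$-Lipschitz. ∎

**Lemma 11.** Let $f=f_1-f_2$, where in a neighborhood of $\overline\Omega$ each $f_i$ is $\Lambda$-Lipschitz and satisfies $\Delta f_i\ge-\Lambda$ as a distribution. Then
$$\|\nabla f\|_{L^2}^2\le4\Lambda\Big(1+\frac{|\partial\Omega|}{|\Omega|}\Big)\sup_\Omega|f|.$$

*Proof.* By mollification, we may assume that the $f_i$ are smooth. Then
$$\int_\Omega|\Delta f_i|\le\int_\Omega\Delta f_i+2\Lambda|\Omega|\le\Lambda|\partial\Omega|+2\Lambda|\Omega|.$$
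Insert this in $\int_\Omega|\nabla f|^2=\int_{\partial\Omega}f\,\partial_{\mathbf n}f-\int_\Omega f\Delta f$. ∎

The logarithm in Theorem 4 is optimal on every domain. The mechanism is the failure of Lipschitz continuity identified by Wojtowytsch (2026).

**Proposition 12.** Suppose that the hyperplane $\{t=0\}$ meets $\partial\Omega$ transversally at a point $x_0$. For small $\varepsilon$, any function uniformly within $\varepsilon$ of $u=\mathcal H\sigma(t)$ has Lipschitz constant at least $c\log(1/\varepsilon)$, where $c$ may depend on $t$. The same lower bound therefore holds for its lifted Barron norm and its path norm.

*Proof.* After scaling $t$ so that $|u|\le1$, apply Lemma 6 at $x_0$ with $\tau=t$ and $\eta=\rho$. Along a smooth curve $x(s)$ from $x_0$ on which $t=0$ and $\rho=s$, we get
$$u(x(s))-u(x_0)=\pi^{-1}\operatorname{Im}\lambda(x_0)\,s\log(1/s)+\mathcal O(s).$$
Take $s=\varepsilon$. ∎

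Finally, no choice of weights or activations can compensate for removing the extra input. The proof is in Appendix A.

**Proposition 13.** Let $\Omega$ be the unit ball, $d\ge3$, $m\ge1$ and $n\le\frac12\binom{m+d-2}{d-2}$. For any continuous $\varphi_i:\mathbb R\to\mathbb R$ and any $w_i\in\mathbb R^d$,
$$\Big\|\mathcal H\sigma(x_1)-\sum_{i=1}^n\varphi_i(\langle w_i,\cdot\rangle)\Big\|_{L^2}\ge\frac{1}{11}\,\{4m(2m+d)\}^{-5/2}.$$

Taking $m=d$, an ordinary two-layer network needs more than $2^{d-3}$ neurons to reach accuracy $cd^{-5}$, for an absolute $c$. By Theorem 10, polynomially many suffice once $1-|x|^2$ is available as an input.

## 6 Discussion

On uniformly convex domains, one fixed additional input gives the Dirichlet problem the same optimal Barron regularity that it has on a half-space. On arbitrary smooth domains, three layers suffice up to logarithms, so the depth need not grow with the accuracy or with the complexity of the boundary.

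Some questions remain. For non-convex domains there is a factor $\log(1/\varepsilon)$ between Theorem 9 and Proposition 12, and we do not know whether a single extra input is enough. The convergence rates are independent of the dimension on all the domains considered, but we have shown that the constants are polynomial in $d$ only for the ball. The results concern approximation with controlled norms, and do not address whether training finds these networks.

## References

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39:930–945, 1993.

Z. Chen and L. Huang. Barron space representations for elliptic PDEs with homogeneous boundary conditions. arXiv:2508.07559, 2025.

Z. Chen, J. Lu and Y. Lu. On the representation of solutions to elliptic PDEs in Barron spaces. *NeurIPS*, 2021.

W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.

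W. E and S. Wojtowytsch. Some observations on high-dimensional partial differential equations with Barron data. arXiv:2012.01484, revised 2021.

G. B. Folland. *Introduction to Partial Differential Equations*. Princeton, 2nd edition, 1995.

D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

P. Grohs and L. Herrmann. Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions. *IMA J. Numer. Anal.*, 42, 2022.

V. N. Konovalov, D. Leviatan and V. E. Maiorov. Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. *J. Approx. Theory*, 152, 2008.

M.-C. Lai, C.-C. Chang, W.-S. Lin, W.-F. Hu and T.-S. Lin. A shallow Ritz method for elliptic problems with singular sources. *J. Comput. Phys.*, 469, 2022.

A. Lee. Explicit integral representations and quantitative bounds for two-layer ReLU networks. arXiv:2604.23260, 2026.

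J. Lu, Y. Lu and M. Wang. A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic equations. arXiv:2101.01708, 2021.

D. Ludwig. Exact and asymptotic solutions of the Cauchy problem. *Comm. Pure Appl. Math.*, 13, 1960.

G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.

K. I. Oskolkov. Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas. *Proc. Steklov Inst. Math.*, 219:265–280, 1997.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

M. E. Taylor. *Partial Differential Equations II*. Springer, 2nd edition, 2011.

Y.-H. Tseng, T.-S. Lin, W.-F. Hu and M.-C. Lai. A cusp-capturing PINN for elliptic interface problems. *J. Comput. Phys.*, 491, 2023.

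M. Vaishampayan and S. Wojtowytsch. Solving the Poisson equation with Dirichlet data by shallow ReLU$^\alpha$-networks: a regularity and approximation perspective. arXiv:2412.07728, 2024.

S. Wojtowytsch. Elliptic regularity theory in Barron spaces and applications to the deep Ritz method. arXiv:2607.25100, 2026.

## A Ridge sums on the ball

The argument tests against a polynomial that vanishes in every ridge direction. This technique is classical in ridge approximation (Oskolkov, 1997; Konovalov et al., 2008).

*Proof of Proposition 13.* Let $u=\mathcal H\sigma(x_1)=\sum_ju_j$, with $u_j$ harmonic and homogeneous of degree $j$. Let $f$ be the ridge sum and $k=4m(2m+d)$. For a homogeneous polynomial $p$ of degree $k$, define $\Phi_p=p(\partial)(1-|x|^2)_+^k$. We need three properties.

First, if $p(w_i)=0$ for every $i$, then $\langle f,\Phi_p\rangle=0$. For polynomial $\varphi_i$ this follows by integrating by parts $k$ times, and the general case follows by uniform approximation.

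Second, $\langle u,\Phi_p\rangle=\langle u_k,\Phi_p\rangle$. Integration by parts removes the terms with $j<k$. On the ball, $\Phi_p$ is a polynomial of degree at most $k$, which removes those with $j>k$.

Third, since $(1-|x|^2)_+^k$ is radial, Plancherel's theorem shows that $\langle\Phi_p,\Phi_q\rangle$ is a fixed positive multiple of $\langle p,q\rangle_{L^2(S^{d-1})}$.

For harmonic $p$, Hobson's identity $p(\partial)F(|x|^2)=2^kp(x)F^{(k)}(|x|^2)$ gives $\Phi_p=(-2)^kk!\,p$ on the ball. Applying this to $u_k$ and using Cauchy–Schwarz, we find that whenever $p$ vanishes at all the $w_i$,
$$\|u-f\|_{L^2}\ge\|u_k\|_{L^2}\,|\cos\vartheta|,\tag{13}$$
where $\vartheta$ is the angle between $p$ and $u_k$ in $L^2(S^{d-1})$.

*Choice of $p$.* Write $x=(x_1,x')$. The homogeneous polynomials of degree $m$ in $x'$ form a space of dimension $N=\binom{m+d-2}{d-2}$. Choose a basis $q_1,\dots,q_N$ that is orthonormal for the uniform distribution on $S^{d-2}$ and whose first $N-n$ members vanish at every $w_i'$. By rotation invariance, $\sum_aq_a^2=N$ on $S^{d-2}$. So on that sphere $Q=N^{-1}\sum_{a\le N-n}q_a^2$ takes values in $[0,1]$ and has mean $\bar Q\ge1/2$.

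Let $G_j^\alpha$ be the monic Gegenbauer polynomial of degree $j$ for the weight $(1-t^2)^{\alpha-1/2}$ on $[-1,1]$. Its squared norm is (Szegő, 1975, Section 4.7)
$$h(j,\alpha)=\frac{\pi2^{1-2\alpha-2j}\,j!\,\Gamma(j+2\alpha)}{\Gamma(j+\alpha)\Gamma(j+\alpha+1)}.$$
Fix $\alpha=(d-2)/2$, so that $u_k$ is a multiple of $G_k^\alpha(x_1)$ on the sphere. Take
$$p(x)=Q(x')\,|x|^{k-2m}\,G_{k-2m}^{\alpha+2m}(x_1/|x|).$$
The polynomial $(1-t^2)^mG_{k-2m}^{\alpha+2m}(t)$ has degree $k$ and leading coefficient $\pm1$. Up to a common normalization, it follows that $|\langle p,G_k^\alpha\rangle|=\bar Q\,h(k,\alpha)$ and $\|p\|^2\le\bar Q\,h(k-2m,\alpha+2m)$. Hence
$$\cos^2\vartheta\ge\frac12\prod_{j=0}^{2m-1}\frac{k-j}{k+d-2+j}\ge\frac12\Big(1-\frac{2m(2m+d-3)}{k}\Big)\ge\frac14.$$

*Size of $u_k$.* Applying Green's identity on $[0,1]$ to the Gegenbauer equations of degrees $1$ and $k$ gives
$$\int_0^1t\,G_k^\alpha(t)(1-t^2)^{\alpha-1/2}\,\mathrm dt=-\frac{G_k^\alpha(0)}{(k-1)(k+d-1)}.$$
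With $k=2j$, we have $|G_k^\alpha(0)|=(2j)!\,\Gamma(j+\alpha)/\{4^jj!\,\Gamma(2j+\alpha)\}$. The duplication formula and the inequality $\Gamma(a+\frac12)\le\sqrt a\,\Gamma(a)$ then give
$$\frac{G_k^\alpha(0)^2}{h(k,\alpha)}=\frac{2j+\alpha}{\pi}\cdot\frac{\Gamma(j+\alpha)\,\Gamma(j+\frac12)}{\Gamma(j+\alpha+\frac12)\,\Gamma(j+1)}\ge\frac1\pi.$$
The weight has integral at most $2$, and $k\ge d$. So the mean square of $u_k$ on the sphere is at least $1/(8\pi k^4)$. Passing to the ball multiplies this by $d/(2k+d)\ge1/k$. By (13),
$$\|u-f\|_{L^2}\ge(32\pi k^5)^{-1/2}\ge k^{-5/2}/11.\qquad∎$$
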